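# Sharp Lipschitz Stability of Nearly Optimal Decisions in Convex Stochastic Programming

Claude

*Autonomous unpublished manuscript*

An optimal decision of a convex stochastic program can jump under an arbitrarily small change of the distribution. We ask how stable an ε-optimal decision can be made. The cost is convex in the decisions and 1-Lipschitz, for Euclidean norms, in the decisions and in the data. Decisions are taken at $m$ successive times, in fixed compact convex sets whose product lies in the unit ball. Distributions are compared by the nested distance of order $p$, which for $m=1$ is the Wasserstein distance.

For fixed $m$, the best worst-case Lipschitz constant of an $r$-dimensional first decision has the order $\varepsilon^{-1}\min\{\sqrt r,\varepsilon^{-m}\}^{\max(2/p-1,\,0)}$. The best constant valid for all dimensions and horizons is $\Theta(1/\varepsilon)$ for $p\ge2$, but $\exp\Theta(1/\varepsilon)$ for every fixed $1<p<2$. One rule, a regularized form of progressive hedging stopped after $\lceil1/\varepsilon\rceil$ steps, attains these dimension-free bounds. For $p=1$ and $m>1/\varepsilon$ a gap remains. For convex two-stage problems with Lipschitz data we also obtain the optimal order $1/\varepsilon$ in the Prokhorov metric.

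## 1. INTRODUCTION

Kaňková [8] asked when small errors in the random parameters, or in their distribution, cause only small changes of the optimal value and of the optimal solution. She proved the continuity of the optimal value for two-stage nonlinear problems. Her result on solutions needs a strictly concave objective and gives no rate.

For optimal values there is now a quantitative theory, including multistage problems [7], [11]. For exact solutions the standard estimate requires strong convexity and has the Hölder exponent $1/2$ in the Wasserstein distance [14], [3]. The *sets* of ε-optimal solutions are Lipschitz in the Hausdorff distance, as shown by Attouch and Wets [1] and by Römisch and Wets [15].

A decision maker, however, has to choose one point. The Steiner point of the ε-optimal set gives a Lipschitz constant $O(\sqrt r/\varepsilon)$, and no Lipschitz selector of all convex bodies improves on the factor $\sqrt r$ (see [12]). This is the best general bound that I know. Quadratic regularization gives dimension-free stability when a small amount of probability is replaced [2], but it gives no Lipschitz estimate when all scenarios of a nonsmooth problem are moved slightly. Tian and Royset [18] regularize the integrand to obtain convergence under distributional perturbations.

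We consider all possible rules for choosing the decision. Put

$$\exp_m(\lambda)=\sum_{l=0}^m\frac{\lambda^l}{l!},\qquad \nu(p)=\max\Big(\frac2p-1,\,0\Big).$$

Our main result, Theorem 3, bounds the best constant from both sides by expressions of the form

$$\frac{c_1}{\varepsilon}\,\min\big\{\sqrt r,\ \exp_m(c_2/\varepsilon)\big\}^{\nu(p)} .$$

This holds under conditions (i), (ii) below, for $\varepsilon\le1/6$. If $m\le1/\varepsilon$, it holds for all $p\ge1$ with absolute constants. If $p>1$, it holds for all $m$, with the upper constant $c_2$ depending on $p$. Thus the distance of order one controls optimal values with constant 1, but in high dimension it controls decisions only with a constant of order $\varepsilon^{-m-1}$. With the distance of order two, neither dimension nor horizon matters.

We use the regularization of Lasry and Lions [9], the progressive hedging method of Rockafellar and Wets [13] in its Peaceman–Rachford form [10], and Stein's martingale inequality [16]. The averaging argument for the accuracy of the method is standard (see [5]). The main new steps are an estimate of how a perturbation travels backwards through the stages, and an example showing that this amplification cannot be avoided.

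As in [8], we treat random variables first, then distribution functions, then two-stage problems with constraints, and finally approximation. We minimize convex functions, whereas [8] maximizes.

## 2. DEFINITIONS AND AUXILIARY ASSERTIONS

Let $E_n=E_{n_1}\times\dots\times E_{n_m}$ be a Euclidean space with norm $|\cdot|$, and put $r=n_1$. We assume:

(i) $U=U_1\times\dots\times U_m$ lies in the unit ball, and the sets $U_t\subset E_{n_t}$ are non-empty, compact and convex;

(ii) $Z\subset E_s$ is non-empty and closed, $f(x,z)$ is defined on $U\times Z$ and convex in $x$, and
$$|f(x,z)-f(x',z')|\le|x-x'|+|z-z'| .$$

Let $(\Omega,\mathscr S,P)$ carry σ-fields $\{\emptyset,\Omega\}=\mathscr S_1\subset\dots\subset\mathscr S_m\subset\mathscr S$. We write $\mathsf E_t$ for conditional expectation given $\mathscr S_t$, and $\|v\|_p=(\mathsf E|v|^p)^{1/p}$ for $1\le p<\infty$. The data form a random vector $\xi$ such that

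(iii) $\xi\in Z$ almost surely, and $f(x,\xi)$ is integrable for every $x\in U$.

**Definition 1.** A *policy* is a random vector $x=(x_1,\dots,x_m)$ with values in $U$ such that $x_t$ is $\mathscr S_t$-measurable. For $u\in U_1$ put
$$Q(u)=\inf\{\mathsf Ef(x,\xi)\mid x\text{ is a policy},\ x_1=u\}.$$
The decision $u$ is *ε-optimal* if $Q(u)\le\min Q+\varepsilon$.

The function $Q$ is convex and 1-Lipschitz. A last decision, taken when $\xi$ is known, can be included in $f$. Hence $m=1$ is the two-stage problem, with $f$ containing the recourse cost.

We extend $f$ to $U\times E_s$ by the formula $\sup_{q\in Z}[f(x,q)-|z-q|]$. This preserves the convexity and the Lipschitz condition. For $\varepsilon>0$ put

$$f_\varepsilon(x,z)=\inf_{a\in E_s}\ \sup_{b\in E_s}\Big[f(x,z+a+b)-\frac{|b|^2}{2\varepsilon}+\frac{|a|^2}{\varepsilon}\Big].\tag{1}$$

**Lemma 1.** The function $f_\varepsilon$ fulfils (ii) on $U\times E_s$, and $f\le f_\varepsilon\le f+\varepsilon/2$. Moreover, with $\bar x=(x+x')/2$,

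$$f_\varepsilon(\bar x,z)+f_\varepsilon(\bar x,z')\le f_\varepsilon(x,z)+f_\varepsilon(x',z')+\min\Big\{\frac{|z-z'|^2}{\varepsilon},\ |x-x'|\Big\}.\tag{2}$$

Proof. The choices $b=-a$ and $a=0$ in (1) give the two bounds. The Lipschitz condition passes through suprema and infima.

The function
$$\Psi(x,w)=\sup_q\Big[f(x,q)+\frac{2\langle w,q\rangle-|q|^2}{2\varepsilon}\Big]$$
is jointly convex. Substituting $w=z+a$ and $q=w+b$ in (1), we get
$$f_\varepsilon(x,z)+\frac{|z|^2}{\varepsilon}=\inf_w\Big[\Psi(x,w)+\frac{|2z-w|^2}{2\varepsilon}\Big].$$
Therefore $f_\varepsilon+|z|^2/\varepsilon$ is jointly convex. The same formula shows that $f_\varepsilon-|z|^2/\varepsilon$ is an infimum of affine functions of $z$, hence concave in $z$. With $\bar z=(z+z')/2$, the concavity and then the convexity give
$$f_\varepsilon(\bar x,z)+f_\varepsilon(\bar x,z')\le2f_\varepsilon(\bar x,\bar z)+\frac{|z-z'|^2}{2\varepsilon}\le f_\varepsilon(x,z)+f_\varepsilon(x',z')+\frac{|z-z'|^2}{\varepsilon}.$$
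The other bound in (2) follows from the Lipschitz condition in $x$. □

For $y\in E_n$, let $J(y,z)$ be the minimizer of $f_\varepsilon(x,z)+|x-y|^2/2$ over $x\in U$. Put $R(y,z)=2J(y,z)-y$.

**Lemma 2.** For all $y,y',z,z'$,

$$|R(y,z)-R(y',z')|^2\le|y-y'|^2+\frac8\varepsilon|z-z'|^2.\tag{3}$$

Proof. Put $w=J(y,z)$ and $a=y-w$. The optimality condition is

$$f_\varepsilon(x,z)\ge f_\varepsilon(w,z)+\langle a,x-w\rangle\quad\text{for }x\in U.\tag{4}$$

Define $w',a'$ in the same way. Use (4) for both points at $x=(w+w')/2$, add, and apply (2). This gives $\langle a-a',w-w'\rangle\ge-2|z-z'|^2/\varepsilon$. Since $y=w+a$ and $R(y,z)=w-a$, the left side of (3) equals $|y-y'|^2-4\langle a-a',w-w'\rangle$. □

Let $\Pi v=(\mathsf E_1v_1,\dots,\mathsf E_mv_m)$. This is an orthogonal projection in $L^2$, so $2\Pi-I$ is an isometry there. The next assertion is Stein's inequality [16]. We include the proof to fix the constant.

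**Lemma 3.** If $1<q<2$ and $q'=q/(q-1)$, then $\|\Pi v\|_q\le\sqrt{q'/2}\,\|v\|_q$.

Proof. By duality it suffices to prove this bound in $L^{q'}$. Let $g\ge0$ have norm one in the dual of $L^{q'/2}$. The inequalities of Jensen, Hölder and Doob give
$$\mathsf E\,g|\Pi v|^2\le\sum_t\mathsf E\big[(\mathsf E_tg)|v_t|^2\big]\le\mathsf E\big[(\max_t\mathsf E_tg)|v|^2\big]\le\frac{q'}2\|v\|_{q'}^2.$$
Take the supremum over $g$. □

**Lemma 4.** Let $1\le q<2$. Suppose that a mapping $\xi\mapsto u(\xi)\in E_r$, defined on the vectors fulfilling (iii), is Lipschitz with constant $\kappa$ for $\|\cdot\|_2$ and with constant $\kappa A$ for $\|\cdot\|_q$. Then for $q\le p\le2$ it is Lipschitz for $\|\cdot\|_p$ with constant $2\kappa A^{\nu(p)/\nu(q)}$.

Proof. Let $\sigma=\|\xi-\xi'\|_p\in(0,\infty)$ and $\tau>0$. Put $\xi''=\xi'$ where $|\xi-\xi'|\le\tau\sigma$, and $\xi''=\xi$ elsewhere. Then
$$\|\xi-\xi''\|_2\le\sigma\tau^{1-p/2},\qquad\|\xi''-\xi'\|_q\le\sigma\tau^{1-p/q}.$$
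Apply the triangle inequality, with $\tau$ chosen so that $\tau^{p/q-p/2}=A$. □

Finally, the Delannoy numbers are defined by $D(a,0)=D(0,i)=1$ and

$$D(a,i+1)=D(a-1,i+1)+D(a,i)+D(a-1,i).\tag{5}$$

They satisfy the classical identity $D(m,k)=\sum_l2^l\binom ml\binom kl$ (see [4]). For $l\le m\le k$ we have $\binom kl\le k^m/m!$, and so

$$D(m,k)\le\frac{(3k)^m}{m!}\le\exp_m(3k)\quad\text{if }m\le k.\tag{6}$$

## 3. STABLE DECISIONS IN THE SPACE OF RANDOM VARIABLES

In this part the σ-fields are fixed and $\xi$ is perturbed. Let $0<\varepsilon\le1$ and $k=\lceil1/\varepsilon\rceil$. Starting from $y^0=0$, define for $i=0,\dots,k-1$

$$v^i=R(y^i,\xi),\qquad y^{i+1}=(2\Pi-I)v^i.\tag{7}$$

All these random vectors are bounded, and $w^i=(y^i+v^i)/2=J(y^i,\xi)$ belongs to $U$. Put $\bar w=k^{-1}\sum_{i<k}w^i$. Because $U$ is a product of convex sets, $\Pi\bar w$ is a policy. Its first decision is

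$$u(\xi)=\mathsf E\,\bar w_1.\tag{8}$$

**Theorem 1.** Let (i), (ii) hold. If $\xi$ fulfils (iii), then $u(\xi)$ is ε-optimal. For arbitrary random vectors $\xi,\xi'$ in $E_s$:

1. $|u(\xi)-u(\xi')|\le\dfrac4\varepsilon\,\|\xi-\xi'\|_2$;

2. $|u(\xi)-u(\xi')|\le\dfrac4\varepsilon\,(1+\sqrt{2q'})^k\,\|\xi-\xi'\|_q$ for $1<q<2$;

3. $|u(\xi)-u(\xi')|\le\dfrac4\varepsilon\,D(m,k)\,\|\xi-\xi'\|_1$.

Proof. *Accuracy.* Let $x$ be a policy, and let $g$ satisfy $\Pi g=0$ and $\|g\|_2\le1$. The isometry $2\Pi-I$ maps $v^i-x+g$ to $y^{i+1}-x-g$. With $a^i=y^i-w^i$, inequality (4) gives
$$\begin{aligned}\|y^i-x-g\|_2^2-\|y^{i+1}-x-g\|_2^2&=4\,\mathsf E\langle w^i-x,\,a^i-g\rangle\\&\ge4\,\mathsf E\big[f_\varepsilon(w^i,\xi)-f_\varepsilon(x,\xi)-\langle w^i,g\rangle\big].\end{aligned}$$
Sum over $i$, and use convexity and $\|x+g\|_2^2\le2$. We obtain
$$\mathsf Ef_\varepsilon(\bar w,\xi)-\mathsf E\langle\bar w,g\rangle\le\mathsf Ef_\varepsilon(x,\xi)+\frac1{2k}.$$
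Choose $g$ with $-\mathsf E\langle\bar w,g\rangle=\|\bar w-\Pi\bar w\|_2$. By Lemma 1 the left side is then at least $\mathsf Ef(\Pi\bar w,\xi)$, and the right side is at most $\mathsf Ef(x,\xi)+\varepsilon$.

*Assertions 1 and 2.* Put $\Delta=|\xi-\xi'|$ and $\kappa=4/\varepsilon$, so that $8k/\varepsilon\le\kappa^2$. Denote the iterates for $\xi'$ by primes. By (8), it suffices in each assertion to bound $y^i-y'^i$ and $v^i-v'^i$ for $i<k$.

By (3), each step adds at most $8\|\Delta\|_2^2/\varepsilon$ to the squared $L^2$ distance. This proves assertion 1.

By Lemma 3, the norm of $2\Pi-I$ in $L^q$ is at most $\gamma=1+\sqrt{2q'}$. Hence both $L^q$ distances are at most
$$(1+\gamma+\dots+\gamma^{k-1})\sqrt{8/\varepsilon}\,\|\Delta\|_q\le\kappa\gamma^k\|\Delta\|_q .$$
This proves assertion 2.

*Assertion 3.* We join the two runs of (7) by intermediate runs $(y^{i,j},v^{i,j})$, $j=0,\dots,m+1$. Run $m+1$ is (7) for $\xi'$. For $j\le m$, run $j$ uses the data $\xi$, but takes the conditional means of its first $j$ stages from run $m+1$. Precisely, $y^{0,j}=0$, $v^{i,j}=R(y^{i,j},\xi)$, and

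$$y_t^{i+1,j}=\begin{cases}2\mathsf E_tv_t^{i,m+1}-v_t^{i,j},&t\le j,\\[2pt]2\mathsf E_tv_t^{i,j}-v_t^{i,j},&t>j.\end{cases}\tag{9}$$

Run $0$ is thus (7) for $\xi$.

For the last two runs we have $y^{i+1,m+1}-y^{i+1,m}=-(v^{i,m+1}-v^{i,m})$. By (3), their $y$-iterates and their $v$-iterates therefore differ pointwise by at most $\kappa\Delta$ for $i<k$. Put $\beta=\kappa\,\mathsf E\Delta$.

Each of the other neighbouring pairs is compared in its own norm. For $1\le j\le m$ let
$$\|v\|_{(j)}=\mathsf E\big[(\mathsf E_j|v|^2)^{1/2}\big],\qquad\alpha_j^i=\|y^{i,j}-y^{i,j-1}\|_{(j)}.$$
We have $\|v\|_1\le\|v\|_{(j)}$, with equality if $v$ is $\mathscr S_j$-measurable.

Put $\delta=v^{i,j}-v^{i,j-1}$. Both runs use $\xi$, so (3) gives $\|\delta\|_{(j)}\le\alpha_j^i$. By (9), the difference $y^{i+1,j}-y^{i+1,j-1}$ is the sum of two vectors.

The first has blocks $-\delta_t$ for $t<j$ and $2\mathsf E_t\delta_t-\delta_t$ for $t\ge j$. Since
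$$\mathsf E_t|2\mathsf E_t\delta_t-\delta_t|^2=\mathsf E_t|\delta_t|^2,\tag{10}$$
it has the same norm $\|\cdot\|_{(j)}$ as $\delta$.

The second vanishes outside block $j$, where it equals $2\mathsf E_j(v_j^{i,m+1}-v_j^{i,j})$. It is $\mathscr S_j$-measurable, so its norm is at most $2\|v^{i,m+1}-v^{i,j}\|_1$. Passing through runs $j+1,\dots,m$, we conclude that
$$\alpha_j^{i+1}\le\alpha_j^i+2\Big(\beta+\sum_{l=j+1}^m\alpha_l^i\Big),\qquad\alpha_j^0=0.$$

We claim that
$$\alpha_j^i\le\beta\,[D(m-j+1,i)-D(m-j,i)].$$
This is true for $i=0$. If it holds for $i$ and all $j$, then the expression in parentheses above is at most $\beta D(m-j,i)$, and (5) gives the claim for $i+1$.

Summing over $j$, the $L^1$ distances between runs $0$ and $m+1$ are at most $\beta+\sum_j\alpha_j^i\le\beta D(m,k)$. □

For small $r$ a different rule is better. It is a Gaussian analogue of the Steiner point. For $c\in E_r$, let $x^c(\xi)$ be the policy minimizing

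$$\mathsf E\Big[f_\varepsilon(x,\xi)+\frac\varepsilon4|x|^2\Big]+\langle c,x_1\rangle.\tag{11}$$

It exists and is unique, because the functional is continuous and strongly convex on a closed convex subset of $L^2$. Let $\tilde u(\xi)$ be the mean of $x_1^c(\xi)$ over $c=\sigma g$, where $g$ is standard Gaussian in $E_r$ and $\sigma=\varepsilon/(8\sqrt r)$.

**Theorem 2.** Let (i), (ii) hold, and let $\xi,\xi'$ fulfil (iii). Then $\tilde u(\xi)$ is ε-optimal, and for $1\le p\le2$
$$|\tilde u(\xi)-\tilde u(\xi')|\le\frac{16}\varepsilon\,(\sqrt r)^{\nu(p)}\,\|\xi-\xi'\|_p.$$

Proof. By Lemma 1, $Q(x_1^c)\le\min Q+3\varepsilon/4+2|c|$. The mean of $2|c|$ is at most $\varepsilon/4$, so Jensen's inequality gives the ε-optimality.

Fix $c$, and put $h=x^c(\xi)-x^c(\xi')$. Evaluate the two functionals (11) at the midpoint of their minimizers. By strong convexity, the sum of these values exceeds the sum of the minima by at least $\varepsilon\|h\|_2^2/8$. The quadratic terms contribute $-\varepsilon\|h\|_2^2/8$ to this excess, and the linear terms cancel. Hence (2) yields

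$$\frac\varepsilon4\|h\|_2^2\le\mathsf E\min\Big\{\frac{|\xi-\xi'|^2}\varepsilon,\ |h|\Big\}.\tag{12}$$

In particular, $\tilde u$ has Lipschitz constant at most $2/\varepsilon$ for $\|\cdot\|_2$.

Let $\Phi(c,\xi)$ be the minimum of (11). It is concave and Lipschitz in $c$, with supergradient $x_1^c(\xi)$. Gaussian integration by parts shows that $\tilde u(\xi)$ is the mean of $\sigma^{-1}g\,\Phi(\sigma g,\xi)$. By Lemma 1, $|\Phi(c,\xi)-\Phi(c,\xi')|\le\|\xi-\xi'\|_1$. For each unit vector $e$, the mean of $|\langle g,e\rangle|$ is at most one. Thus $\tilde u$ has Lipschitz constant at most $\sigma^{-1}=8\sqrt r/\varepsilon$ for $\|\cdot\|_1$.

Lemma 4, with $\kappa=8/\varepsilon$ and $A=\sqrt r$, completes the proof. □

## 4. STABLE DECISIONS IN THE SPACE OF DISTRIBUTION FUNCTIONS

Now the information is generated by the data. Write $\xi=(\xi_1,\dots,\xi_m)$, where the block $\xi_t$ is observed after $x_t$ has been chosen. Let $\mathscr S_t$ be generated by $\xi_{<t}=(\xi_1,\dots,\xi_{t-1})$. Then $Q$, $u$ and $\tilde u$ depend only on the distribution function $G$ of $\xi$. We write $Q_G$, $u(G)$ and $\tilde u(G)$.

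**Definition 2** (cf. [11]). A pair $(\xi,\xi')$ is *bicausal* if, for every $t$, the vectors $\xi$ and $\xi'_{<t}$ are conditionally independent given $\xi_{<t}$, and the same holds with $\xi,\xi'$ interchanged. The *nested distance* $\mathsf d_p(G,G')$ is the infimum of $\|\xi-\xi'\|_p$ over bicausal pairs with distribution functions $G,G'$.

For $m=1$ every pair is bicausal, and $\mathsf d_p$ is the Wasserstein distance $W_p$.

**Definition 3.** Let $\Lambda_p(m,r,\varepsilon)$ be the infimum of the numbers $\Lambda$ with the following property. For every problem fulfilling (i), (ii), with arbitrary $s,n_2,\dots,n_m$, one can assign an ε-optimal decision to each $G$ fulfilling (iii), so that the assignment is $\Lambda$-Lipschitz for $\mathsf d_p$.

**Theorem 3.** Let $0<\varepsilon\le1/6$, $1\le p<\infty$ and $m,r\ge1$. Then

$$\Lambda_p(m,r,\varepsilon)\ge\frac1{16\varepsilon}\min\Big\{\sqrt r,\ \exp_m\Big(\frac1{50\varepsilon}\Big)\Big\}^{\nu(p)}.\tag{13}$$

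If $m\le1/\varepsilon$ or $p>1$, then also

$$\Lambda_p(m,r,\varepsilon)\le\frac{16}\varepsilon\min\Big\{\sqrt r,\ \exp_m\Big(\frac C\varepsilon\Big)\Big\}^{\nu(p)}.\tag{14}$$

One may take $C=6$ in the first case and $C=16p/(p-1)$ in the second.

The proof needs two more lemmas.

**Lemma 5.** Let $(\xi,\xi')$ be bicausal, and let $\mathscr S_t$ be generated by $(\xi_{<t},\xi'_{<t})$. With these σ-fields, the function $Q$ and the two decisions constructed for $\xi$ coincide with $Q_G$, $u(G)$ and $\tilde u(G)$. The same holds for $\xi'$.

Proof. For bounded Borel $g$ we have $\mathsf E_tg(\xi)=\mathsf E[g(\xi)\mid\xi_{<t}]$. By induction, the iterates (7) are unchanged by the enlargement of the σ-fields.

Let $x$ be a policy for the enlarged σ-fields, and put $\hat x=\mathsf E[x\mid\xi]$. Conditional independence gives $\hat x_t=\mathsf E[x_t\mid\xi_{<t}]$. Thus $\hat x$ is a policy for the original σ-fields, with the same first decision. By Jensen's inequality, passing to $\hat x$ increases neither the expected cost nor (11). Hence $Q$ and the unique minimizers of (11) are unchanged. □

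**Lemma 6.** Let $1\le l\le m$. Let $b_1,\dots,b_l$ be positive integers not exceeding $(6\varepsilon l)^{-2}$, with $N=b_1\cdots b_l\le r$. Then
$$\Lambda_p(m,r,\varepsilon)\ge\frac{N^{1/p-1/2}}{4\sqrt2\,\varepsilon}.$$

Proof. We construct a piecewise linear problem in which each stage copies and magnifies a randomly selected part of the preceding decision.

Put $N_t=b_t\cdots b_l$, $\rho_1=2^{-1/2}$, and $\rho_t=(2l)^{-1/2}$ for $2\le t\le l$. For $t\le l$, let $U_t$ consist of the vectors
$$x_t=\rho_tN_t^{-1/2}v_t,\qquad v_t\in[-1,1]^{N_t}.$$
Complete $x_1$ by zero coordinates if $N<r$, and put $U_t=\{0\}$ for $t>l$. Then (i) holds.

Index the coordinates of $v_t$ by $(i_t,\dots,i_l)$, where $1\le i_j\le b_j$. Let $v_t[i]$ be the subvector with first index $i$, and let $\operatorname{av}|v|$ be the mean absolute value of the coordinates of $v$.

The points of $Z$ have blocks $z_t=2i_t$ for $t<l$, $z_l=(2i_l,\zeta)$ with $\zeta=\pm2\varepsilon$, and $z_t=0$ for $t>l$. Define
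$$f(x,z)=2\varepsilon\sum_{t<l}\operatorname{av}\big|v_{t+1}-v_t[i_t]\big|-\zeta\,v_l[i_l].$$

This function is convex in $x$. A change $h_t$ of $x_t$ changes it by at most
$$2\varepsilon(1+\sqrt{b_t})\,|h_t|/\rho_t\le4\varepsilon\sqrt{2lb_t}\,|h_t|\le|h_t|/\sqrt l .$$
Therefore $f$ is 1-Lipschitz in $x$. Also $|f|\le4\varepsilon l<1$, whereas points of $Z$ with different indices are at distance at least 2. For equal indices, $f$ is 1-Lipschitz in $\zeta$. So (ii) holds.

For $\theta\in\{-1,1\}^N$, define $G_\theta$ as follows. The indices $i_1,\dots,i_l$ are independent and uniform, and $\zeta=2\varepsilon\,\theta(i_1,\dots,i_l)$. Given a policy, put
$$c_t=\mathsf E\big[\theta(i_1,\dots,i_l)\,v_t(i_t,\dots,i_l)\big].$$
For $t<l$, the vectors $v_t$ and $v_{t+1}$ depend only on $i_1,\dots,i_t$. Hence $c_{t+1}-c_t\le\mathsf E\operatorname{av}|v_{t+1}-v_t[i_t]|$, and
$$\mathsf Ef(x,\xi)\ge2\varepsilon(c_l-c_1)-2\varepsilon c_l=-2\varepsilon c_1 .$$
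The policy $v_1=\theta$, $v_{t+1}=v_t[i_t]$ has cost $-2\varepsilon$. Consequently every ε-optimal decision for $G_\theta$ satisfies

$$\frac1N\sum_{\mathbf i}\theta(\mathbf i)\,v_1(\mathbf i)\ge\frac12 .\tag{15}$$

Choose such a decision $v_1^\theta$ for each $\theta$. Average (15) over $\theta$, and in term $\mathbf i$ pair the sign vectors that differ only at $\mathbf i$. (This is the usual hypercube argument of Enflo and Assouad.) It follows that $|v_1^\theta(\mathbf i)-v_1^{\theta'}(\mathbf i)|\ge1$ for some $\theta,\theta'$ that differ at a single $\mathbf i$. The two first decisions are then at distance at least $(2N)^{-1/2}$.

Couple $G_\theta$ and $G_{\theta'}$ by using the same indices. The two data vectors generate the same σ-fields, so this pair is bicausal. They differ by $4\varepsilon$ with probability $1/N$ and agree otherwise. Thus $\mathsf d_p(G_\theta,G_{\theta'})\le4\varepsilon N^{-1/p}$, and the lemma follows. □

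Proof of Theorem 3. For $p\ge2$, use Lemma 6 with $l=N=1$, and assertion 1 of Theorem 1 together with Lemma 5. Let now $p<2$.

*Lower bound.* Suppose $l\le m$ and $6\varepsilon l\le1$. Then $b=\lfloor(6\varepsilon l)^{-2}\rfloor\ge(9\varepsilon l)^{-2}$. There are integers $1\le b_t\le b$ with
$$\tfrac12\min(r,b^l)\le N\le r .$$
Indeed, if $b^j\le r<b^{j+1}$ with $j<l$, take $j$ factors $b$, one factor $\lfloor r/b^j\rfloor$, and the others equal to 1. If $r\ge b^l$, take all factors equal to $b$.

Lemma 6 now gives
$$\Lambda_p\ge\frac1{8\varepsilon}\min\{\sqrt r,B\}^{\nu(p)},\qquad B=\max\Big\{1,\ \max_{1\le l\le m}(9\varepsilon l)^{-l}\Big\}.$$
The indices with $6\varepsilon l>1$ do not affect $B$. Since $l!\ge(l/e)^l$ and $18e<50$, the $l$-th term of $\exp_m(1/(50\varepsilon))$ is at most $2^{-l}B$. This proves (13).

*Upper bound.* By Lemma 5, the estimates of Section 3, and their consequences through Lemma 4, pass to $\mathsf d_p$. Theorem 2 gives the bound containing $\sqrt r$.

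If $m\le k$, apply Lemma 4 with $q=1$ to Theorem 1. By (6) and $k\le2/\varepsilon$, the resulting constant is at most $(8/\varepsilon)\exp_m(6/\varepsilon)^{\nu(p)}$.

If $m>k$ and $p>1$, apply Lemma 4 with $q=\min(p,4/3)$. Then $\nu(q)\ge1/2$, and $\gamma=1+\sqrt{2q'}$ satisfies $\gamma^2\le4q'\le8p/(p-1)$. The resulting constant is at most $(8/\varepsilon)\gamma^{2k\nu(p)}$, and
$$\gamma^{2k}\le\frac{(\gamma^2k)^k}{k!}\le\exp_m\Big(\frac{16p}{(p-1)\varepsilon}\Big).$$
This proves (14). □

**Corollary 1.** For problems fulfilling (i), (ii), the following holds as $\varepsilon\to0$.

1. For fixed $m$, the constant $\Lambda_p$ has the order $\varepsilon^{-1}\min\{\sqrt r,\varepsilon^{-m}\}^{\nu(p)}$, uniformly in $r$ and $p$. In particular, $\sup_r\Lambda_1$ has the order $\varepsilon^{-m-1}$.

2. For $p\ge2$, the constant $\sup_{m,r}\Lambda_p$ has the order $1/\varepsilon$.

3. For fixed $1<p<2$, the logarithm of $\sup_{m,r}\Lambda_p$ has the order $1/\varepsilon$.

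**Remark 1.** The rule (8) does not depend on $p$. It attains all the dimension-free bounds simultaneously.

The amplification in Lemma 6 uses dependence between the stages. Under independence it disappears.

**Theorem 4.** Let (i), (ii) hold and $0<\varepsilon\le1$. If the blocks are independent under both $G$ and $G'$, with marginals $G_t$ and $G'_t$, then
$$|u(G)-u(G')|\le\frac{16}{\varepsilon^2}\sum_{t=1}^mW_1(G_t,G'_t).$$

Proof. The rule is defined for all distributions on $E_s$. It therefore suffices to change one marginal, say the $j$-th. Couple $\xi_j,\xi'_j$ optimally and independently of the other blocks, which we take equal. This pair is bicausal. The σ-field $\mathscr G$ generated by $(\xi_j,\xi'_j)$ is independent of $\mathscr S_j$, and is contained in $\mathscr S_t$ for $t>j$.

We use the runs (9) and the notation $\kappa,\Delta,\beta$ from that proof. First compare runs $m+1$ and $j$. By (10), the linear step preserves the conditional mean square of their difference given $\mathscr G$. Since $\Delta$ is $\mathscr G$-measurable, (3) shows that each difference $\delta$ of corresponding iterates with $i<k$ satisfies
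$$\mathsf E[\,|\delta|^2\mid\mathscr G]\le\kappa^2\Delta^2 .$$
In particular, $\|\delta\|_1\le\beta$. Let $g$ be $\mathscr S_j$-measurable with $\|g\|_2=1$. Then $\mathsf E[\,|g|^2\mid\mathscr G]=1$, and the conditional Cauchy–Schwarz inequality gives $\mathsf E\langle\delta,g\rangle\le\beta$. Hence $\|\mathsf E_j\delta\|_2\le\beta$.

Next, $y^{i+1,j}-y^{i+1,0}$ is the sum of $(2\Pi-I)(v^{i,j}-v^{i,0})$ and the vector whose non-zero blocks are $2\mathsf E_t(v_t^{i,m+1}-v_t^{i,j})$, $t\le j$. The latter has $L^2$ norm at most $2\beta$. So runs $j$ and $0$ are at $L^2$ distance at most $2i\beta$ after $i$ steps.

Altogether, the first decisions differ by at most $2k\beta\le16\varepsilon^{-2}\,\mathsf E\Delta$. □

The order $\varepsilon^{-2}$ cannot be improved uniformly in $r$, because in Lemma 6 with $l=1$ only one block is random.

## 5. TWO-STAGE PROBLEMS WITH NONLINEAR CONSTRAINTS

We return to the model of [8], with convex data and with Lipschitz conditions in place of uniform continuity. Let $Y$ be a convex subset of a Euclidean space, and let $Z\subset E_s$ be non-empty and closed. We assume:

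(iv) $U\subset E_r$ is non-empty, compact and convex, and lies in the ball of radius $\rho\ge1$ about the origin;

(v) the sets $X(u,z)\subset Y$ are non-empty on $U\times Z$, the graph of $X(\cdot,z)$ is convex for every $z$, and the Hausdorff distance between $X(u,z)$ and $X(u',z')$ is at most $L(|u-u'|+|z-z'|)$;

(vi) $F(u,y,z)$ is bounded on $U\times Y\times Z$, convex in $(u,y)$, and $K$-Lipschitz in each argument, where $K>0$.

The problem is to minimize $\int\varphi(u,z)\,dG(z)$ over $U$, where
$$\varphi(u,z)=\inf\{F(u,y,z)\mid y\in X(u,z)\}.$$
Let $\pi$ denote the Prokhorov metric. It metrizes the weak convergence used in [8] and requires no moment assumptions.

**Theorem 5.** Let (iv), (v), (vi) hold and $\varepsilon>0$. To every distribution function $G$ concentrated on $Z$ one can assign an ε-optimal decision $\hat u(G)$ so that
$$|\hat u(G)-\hat u(G')|\le\frac{5K(1+L)\rho^2}{\varepsilon}\,\pi(G,G').$$
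The order $1/\varepsilon$ cannot be improved in general, even for $r=1$.

Proof. The function $\varphi$ is bounded and convex in $u$. As in [8, Lemma 1], move a nearly optimal point of $X(u,z)$ to a nearly closest point of $X(u',z')$. This shows that $\varphi$ is $K(1+L)$-Lipschitz in each argument.

Put $M=K(1+L)\rho$. Then $f(x,z)=\varphi(\rho x,z)/M$ fulfils (i), (ii) on $\rho^{-1}U$, with $m=1$. Let $\hat u(G)$ be $\rho$ times the minimizer of (11), with $c=0$ and with $\eta=\varepsilon/M$ in place of $\varepsilon$. By Lemma 1 this decision is ε-optimal.

Write $\pi=\pi(G,G')$. By Strassen's theorem [17], there are vectors $\xi,\xi'$ with these distributions such that $P\{|\xi-\xi'|>\pi\}\le\pi$. Inequality (12) holds for every positive value of the parameter, and here $h$ is deterministic. Therefore
$$\frac\eta4|h|^2\le\frac{\pi^2}\eta+\pi|h| .$$
It follows that $|h|\le(2+2\sqrt2)\pi/\eta\le5\pi/\eta$, which is the required estimate.

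For the last assertion, take the example of Lemma 6 with $m=l=N=1$ and a trivial second stage. Its two distributions are at Prokhorov distance at most $4\varepsilon$, while their ε-optimal decisions are at distance at least $2^{-1/2}$. □

**Remark 2.** No dimension-free estimate holds for the multivariate Lévy metric of [8]. Take $Z=\{0,1\}^s$, $U=[-1,1]$ and $f(u,z)=\frac12(-1)^{z_1+\dots+z_s}u$. The uniform distributions on the even and on the odd points have distribution functions that differ by at most $2^{1-s}$. Their $1/4$-optimal decisions differ by at least 1.

**Remark 3.** Constraints of type (v) can also be admitted in the multistage problem. Suppose that we require $x_t\in X_t(x_{<t},\xi_{<t})\subset U_t$ for $t\ge2$. Let these sets be closed and non-empty for all arguments, $L$-Lipschitz, and have graphs convex in the decisions. Projecting the decisions of any policy successively onto them changes the policy by at most
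$$(1+L)^m\sum_{t\ge2}\operatorname{dist}\big(x_t,X_t(x_{<t},\xi_{<t})\big).$$
Adding this convex Lipschitz term to $f$ therefore produces exactly the function $Q$ of the constrained problem. After rescaling, the upper bound of Corollary 1, assertion 1, holds with constants depending only on $m$ and $L$.

## 6. APPROXIMATION BY STEP DISTRIBUTION FUNCTIONS

In [8] the distribution is replaced by step distribution functions $G_N$, and the estimation of the resulting error is left aside. For problems fulfilling (i), (ii), (iii), the rule (8) gives

$$Q_G(u(G_N))\le\min Q_G+\varepsilon+2\,\mathsf d_1(G,G_N),\qquad|u(G_N)-u(G)|\le\frac4\varepsilon\,\mathsf d_2(G,G_N).$$

The first inequality follows from the known bound $|Q_G-Q_{G_N}|\le\mathsf d_1(G,G_N)$ (cf. [11]), which is also immediate from Lemma 5. The second follows from Theorem 1 and Lemma 5. It needs neither uniqueness nor a growth condition.

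The distributions in Lemma 6 have finite support, so the lower bounds already apply to scenario trees. They concern Lipschitz constants, and are attained at very small distances. If $Z$ is bounded, the inequality $\mathsf d_2^2\le\operatorname{diam}(Z)\,\mathsf d_1$ still gives a Hölder estimate in $\mathsf d_1$ that does not depend on the horizon.

The rule (8) uses only $\lceil1/\varepsilon\rceil$ rounds of scenario subproblems. In general, however, evaluating (1) requires a global maximization over the data, and we make no claim about running time. The finite-step approach is related in spirit to the stability analysis of early stopping in [6].

One case remains open. For $p=1$ and $m>1/\varepsilon$, we have proved only
$$e^{c/\varepsilon}\le\sup_r\Lambda_1(m,r,\varepsilon)\le\frac4\varepsilon\,D(m,\lceil1/\varepsilon\rceil)$$
for small $\varepsilon$, with an absolute constant $c>0$. For fixed $\varepsilon$ the upper bound is a polynomial in $m$. I do not know whether the true constant stays bounded as $m\to\infty$.
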